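# Compressible Language Models Provably Generalize at Nearly Their Scaling-Law Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Does the generalization gap of a language model shrink as fast as its loss? Suppose that the reducible loss and the description length per token both decay as $D^{-\beta}$ in the number of training tokens $D$. The bound of Finzi et al. (2025) then certifies a gap of order $D^{-\beta/2}$, and its authors conjecture that $D^{-\beta}$ is attainable. We strengthen their theorem by using the whole curve of training loss against description length. The new bound is computable from the training set and holds for every data distribution. It gives a gap of $O(D^{-\beta}\log D)$ for the same smoothed model, which doubles the exponent. Smoothing with earlier checkpoints gives $O((\log D/D)^\beta)$, with no assumption about the entropy of the data. We prove that both rates are optimal, the first including its leading constant. The conjectured rate therefore fails in the worst case by exactly these logarithms, and we show that it holds under one further condition that can be checked on the training set.

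## 1 Introduction

The loss of a compute-optimal language model approaches its limit as a power law, roughly $D^{-\beta}$ with $\beta\approx0.37$ (Hoffmann et al., 2022; Besiroglu et al., 2024). A generalization bound is consistent with this law only if the gap it certifies decays equally fast. Otherwise the allowance for overfitting eventually exceeds everything that remains to be learned.

Finzi et al. (2025) bound the tokenwise gap of a compressed and smoothed model by
$$\mathcal C\log V+\Sigma\sqrt{\mathcal C}+\sqrt{2\mathcal C},$$
where $\mathcal C$ is the description length per token, $V$ is the vocabulary size, and $\Sigma$ measures the spread of the loss. The same inequality, supplied with a better code, gives the state-of-the-art certificates of Qiu et al. (2026). Finzi et al. argue that $\mathcal C=O(D^{-\beta})$, obtain a gap of $O(D^{-\beta/2})$, and leave the rate $O(D^{-\beta})$ as a conjecture.

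Two square roots stand in the way. The term $\sqrt{2\mathcal C}$ is a relaxation of a smaller quantity that already appears in their proof. The real obstacle is $\Sigma\sqrt{\mathcal C}$. Even a perfect model has a fluctuating loss, and the fitted value of $\Sigma$ tends to $0.27$. Our lower bounds show that better smoothing alone cannot remove the dependence on $\sqrt{\mathcal C}$.

We remove it by using more of the scaling law. A large model comes with a sequence of cheaper models, such as its checkpoints, whose losses approach its own. Models with similar losses must make similar predictions, unless averaging them improves on both. Most of the fluctuation in the final loss is thus shared with cheaper models and can be charged to their shorter descriptions. We make this precise with an empirical Freedman inequality that treats all the models at once. In the resulting bound, $\Sigma\sqrt{\mathcal C}$ can be replaced by a length of the loss–complexity curve and an ensembling term. Under the scaling law, this length is $O(D^{-\beta})$.

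## 2 Background

### 2.1 Tokenwise Generalization Bounds

Let $X_1,\dots,X_D\in\{1,\dots,V\}$ have an arbitrary joint law, with $V\ge2$ and $D\ge3$. Write $P(\cdot\mid X_{<k})$ for the true conditional law of $X_k$. Logarithms are natural. A *score* is a real function $\ell(x\mid x_{<k})$ of a token and its context. Define
$$\hat{\mathbb E}\ell=\frac1D\sum_{k=1}^D\ell(X_k\mid X_{<k}),\qquad \bar{\mathbb E}\ell=\frac1D\sum_{k=1}^D\sum_xP(x\mid X_{<k})\,\ell(x\mid X_{<k}),$$
and $\operatorname{gap}(\ell)=\bar{\mathbb E}\ell-\hat{\mathbb E}\ell$.

A model $f$ has training loss $\hat R_f=\hat{\mathbb E}[-\log f]$ and tokenwise risk $R_f=\bar{\mathbb E}[-\log f]$ (Lotfi et al., 2024b). The irreducible error is $\hat R_P$. Following Lotfi et al. (2024a), the *smoothed* version of a model $q$ is $sq=(1-\alpha)q+\alpha/V$. Its loss lies in $[0,\Delta]$, where $\Delta=\log(V/\alpha)$.

Let $q$ be a compressed version of a trained model $h$, described in $L$ nats. Theorem 3.4 of Finzi et al. (2025) states that with probability at least $1-\delta$,
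$$R_{sq}\le\hat R_h+\mathcal C\log V+\Sigma\sqrt{\mathcal C}+\sqrt{2\mathcal C}+(\hat R_q-\hat R_h).\tag{1}$$
Here $\mathcal C=(L+\log(|K|/\delta))/D$ for a fixed finite grid $K\subset(0,1)$. With $v(u)=u-\log(1+u)$, the variation term is
$$\Sigma\sqrt{\mathcal C}=\min_{t\in K}\frac{\Delta}{t}\Big[(1-t)\,\mathcal C+\hat{\mathbb E}\,v\big(t(Y-\ell)/\Delta\big)\Big],\tag{2}$$
where $\ell=-\log sq$ and $Y$ is the mean of $\ell$ under the coded model's own prediction at the given context.

### 2.2 Scaling Laws and Description Length

The Chinchilla law models the loss of $N$ parameters after $t$ tokens as $E+A_0N^{-\alpha_0}+B_0t^{-\beta}$. For a compute-optimal run of $D$ tokens, the last two terms have the same order at $t=D$. The checkpoint at time $t$ is then within $O(t^{-\beta})$ of the final loss, and the final loss is within $O(D^{-\beta})$ of $E$.

From the area under this curve, Finzi et al. estimate that a model trained on $t$ tokens can be described in $O(t^{1-\beta})$ nats. This estimate is heuristic, and we use it only as an explicit assumption when deriving rates. The bounds in Section 3 hold for any valid code.

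## 3 Generalization Bound

Our main result, Theorem 3.3, has three ingredients. A concentration inequality bounds the gap of a score through its empirical distances to cheaper scores. A ladder of coded models supplies those scores. Finally, the curvature of the log loss converts distances into differences of training losses.

### 3.1 A Multiscale Empirical Freedman Inequality

Fix complexities $0=\mathcal C_0<\mathcal C_1<\dots<\mathcal C_J$ with increments $c_j=\mathcal C_j-\mathcal C_{j-1}$. A *profile* is a sequence $r_0\ge\dots\ge r_J=0$, with drops $g_j=r_{j-1}-r_j$. Its *length* up to level $i$ is
$$\operatorname{Len}_i(r)=\inf_{\theta_1\ge\dots\ge\theta_i>0}\ \frac12\sum_{j=1}^i\Big(c_j\theta_j+\frac{g_j}{\theta_j}\Big),\qquad \operatorname{Len}=\operatorname{Len}_J .$$
Call the profile *convex* if $g_j/c_j$ is nonincreasing. By Lemma A.2,
$$\operatorname{Len}_i(r)=\sum_{j\le i}\sqrt{c_jg_j}\ \text{ for convex } r,\qquad \operatorname{Len}_i(r)\le\sum_{j\le i}\sqrt{\mathcal C_jg_j}\ \text{ for all } r.\tag{3}$$

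**Theorem 3.1.** *Fix $\Delta>0$ and a family of sequences of scores $(\ell_0,\dots,\ell_J)$ such that $\ell_j-\ell_i\le\Delta$ pointwise for $i<j$. Suppose that $(\ell_0,\dots,\ell_j)$ takes at most $M_j$ values over the family. Outside an event of probability at most $\sum_{j=1}^JM_jD^{2j}e^{-D\mathcal C_j}$, every sequence in the family and every profile with $\hat{\mathbb E}(\ell_j-\ell_J)^2\le r_j$ for all $j$ satisfy*
$$\operatorname{gap}(\ell_J)-\operatorname{gap}(\ell_0)\le\Delta\mathcal C_J+\sqrt2\,\operatorname{Len}(r)+\frac1D\Big(\Delta\mathcal C_J+\frac{\sigma^2}{2\Delta}\Big),$$
*where $\sigma^2=\max_j\hat{\mathbb E}(\ell_j-\ell_J)^2$.*

The proof is in Appendix A.1. For $J=1$ this is an empirical Freedman inequality of the kind used in (1). With more levels, the range $\Delta$ is still paid only once, and each increment of complexity is paired only with the variance that it removes.

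### 3.2 Extending to a Ladder of Models

A *ladder* is a sequence of models $q_0,q_1,\dots,q_J=q$, where $q_0$ is uniform and $1\le J\le D$. It may depend on the data in any way, provided that it belongs to a family, fixed in advance, in which $(q_1,\dots,q_j)$ takes at most $e^{L_j}$ values. We take $0\le L_1\le\dots\le L_J$ and $\delta\in(0,1)$, and set
$$\mathcal C_j=\frac{L_j+8j\log D+\log(1/\delta)}{D},\qquad\mathcal C=\mathcal C_J .$$
A *loss profile* is a profile with $\hat R_{q_j}\le\hat R_q+r_j$ for all $j$. It may be chosen after seeing the data.

Any single compressed model is a ladder with $J=1$. Further rungs leave $L_J$ unchanged when they are decoded from prefixes of the code for $q$. This is the case for the leading bits of quantized weights, and for the student checkpoints of a requential code (Qiu et al., 2026). Data-dependent lengths are covered by a union bound over integer values of the $L_j$, replacing $\delta$ with $\delta/\prod_j(L_j+1)(L_j+2)$.

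### 3.3 Smoothing and Disagreement

Write $s_j=(1-\alpha)q_j+\alpha/V$ for the smoothed rungs, and put $\Lambda=\Delta+4$. The squared distance between two smoothed models is controlled by three training losses.

**Lemma 3.2.** *If the models $f$ and $f'$ give every token probability at least $\alpha/V$, then*
$$\hat{\mathbb E}\big(\log f-\log f'\big)^2\le\Lambda\big(\hat R_f+\hat R_{f'}-2\hat R_{(f+f')/2}\big).$$

The proof is in Appendix A.2. This is an empirical, log-loss form of the midpoint argument that Eaton et al. (2026) use to bound disagreement between models.

### 3.4 Generalization Bound for the Smoothed Model

Take $\alpha=\mathcal C/(1+\mathcal C)$, so that smoothing raises the training loss by at most $\log(1+\mathcal C)$. Define the *ensembling gain*
$$\Gamma=\hat R_q+\log(1+\mathcal C)-\min_{0\le j\le J}\hat R_{(s_j+s_J)/2}\ \ge0 .$$
Up to the allowance for smoothing, this is how much the training loss improves when the final model is averaged with one rung. Let $\psi(x)=(1+x)\log(1+x)-x\log x$, and define $\Sigma$ by (2) for any fixed grid with $|K|\le D^2$.

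**Theorem 3.3.** *With probability at least $1-\delta$, for every ladder in the family and every loss profile $r$,*
$$R_{sq}\le\hat R_h+\underbrace{\mathcal C\log V}_{\text{Vocabulary}}+\underbrace{\min\{\Sigma\sqrt{\mathcal C},\ \Xi\}}_{\text{Variation}}+\underbrace{\psi(\mathcal C)}_{\text{Smoothing}}+\underbrace{(\hat R_q-\hat R_h)}_{\text{Compression}},\tag{4}$$
*where*
$$\Xi=\sqrt{2\Lambda}\,\Big(\operatorname{Len}(r)+\sqrt{2\Gamma\mathcal C}\Big)+\frac{\Delta(\mathcal C+1)}{D}.$$
*On the same event, the approximation gap $A=\hat R_q-\hat R_P$ satisfies $A\ge-\mathcal C$ and $\Gamma\le A+2\mathcal C$.*

The proof is in Appendix A.2. Every quantity on the right of (4) can be evaluated on the training set.

The function $\psi$ and the inequality $\psi(x)\le\sqrt{2x}$ come from Appendix A.3 of Finzi et al. For the same code length, (4) is therefore never worse than (1), apart from the $O(J\log D)$ nats added to the code. The new content is $\Xi$. It contains no term for the variance of the loss itself, so it can be of order $\mathcal C\sqrt\Lambda$ while $\Sigma$ stays bounded away from zero.

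### 3.5 Smoothing with the Ladder

A large $\Gamma$ means that an ensemble beats $q$ on the training set. We can then predict with an ensemble, as in the interpolated smoothing of Jelinek and Mercer (1980). Fix any $\alpha\in(0,1/2]$ in advance, with the corresponding $s_j$, $\Delta$ and $\Lambda$. Let $w$ be the weights of a mixture of $s_0,\dots,s_i$ with the smallest training loss. Let $m_i$ be the mixture with weights proportional to $\lceil Dw_j\rceil$.

**Theorem 3.4.** *With probability at least $1-\delta$, for every ladder in the family, every loss profile $r$ and every $0\le i\le J$,*
$$R_{m_i}\le\hat R_q+r_i+\sqrt{2\Lambda}\,\operatorname{Len}_i(r)+2\Lambda\mathcal C_i+2\alpha.\tag{5}$$
*If $r$ is convex and $i$ is the last index with $\Lambda c_i\le g_i$ (or $0$ if there is none), then*
$$R_{m_i}\le\hat R_q+4\sum_{j=1}^J\min\big\{g_j,\sqrt{\Lambda c_jg_j}\big\}+2\alpha.\tag{6}$$

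The proof is in Appendix A.3. This bound needs only the training losses and code lengths of the rungs. In (6), each step of the curve is either kept, at a statistical cost of order $\sqrt{\Lambda c_jg_j}$, or discarded, at the cost of its improvement $g_j$.

## 4 Evaluation Under the Scaling Law

Let $D=2^J$ and $2\le V\le D$, and think of $q_j$ as the checkpoint after $t_j=2^j$ tokens. The scaling described in Section 2.2 reads
$$L_j=a\,t_j^{1-\beta},\qquad\hat R_{q_j}\le\hat R_q+a'\,t_j^{-\beta}\qquad(1\le j\le J).\tag{S}$$
We fix $a,a'>0$, $\beta\in(0,1/2)$ and $\delta$, and let $D\to\infty$. In particular, $\mathcal C\sim aD^{-\beta}$.

**Corollary 4.1.** *Each of the following implications holds with probability at least $1-\delta$.*

1. *If (S) holds, and either $\Gamma\le O(D^{-\beta})$ or $A\le O(D^{-\beta})$, then*
$$R_{sq}-\hat R_q\le(1+o(1))\,\mathcal C\log(V/\mathcal C)=O(D^{-\beta}\log D).$$
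2. *If (S) holds, $\alpha=1/D$, and $i$ is the last index with $t_i\le D/\log D$, then*
$$R_{m_i}-\hat R_q\le O\big((\log D/D)^\beta\big).$$
3. *Put $\bar q_0=q_0$ and $\bar q_j=(\bar q_{j-1}+q_j)/2$. If (S) holds and $\hat{\mathbb E}\log^2(\bar q_j/\bar q_{j-1})=O(t_j^{-\beta})$ uniformly in $j\ge2$, then*
$$R_{\bar q_J}-\hat R_q\le O(D^{-\beta}).$$

The proof is in Appendix A.4. In the same setting, (1) certifies a gap no smaller than $\sqrt{2\mathcal C}\asymp D^{-\beta/2}$. For $\beta=0.37$, the exponent improves from $0.185$ to $0.37$.

The condition on $A$ in part 1 is what the Chinchilla law asserts when $E$ is the irreducible error, as in Finzi et al. Under that condition, the proof needs only the code length of the final model. The checkpoints and $\Gamma$ make the rate certifiable without knowing $\hat R_P$. Parts 2 and 3 allow all the models to remain far from the true distribution.

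## 5 Optimality of the Bounds

A *post-processing of the ladder* is a model that predicts
$$\Phi\big(q_1(\cdot\mid X_{<k}),\dots,q_J(\cdot\mid X_{<k})\big),$$
where $\Phi$ commutes with relabelings of the vocabulary. It is a *post-processing of $q$* if $\Phi$ uses only its last argument. The map $\Phi$ may be chosen with full knowledge of the data and of $P$. This class includes smoothing, interpolation, temperature scaling and logit averaging.

### 5.1 The Logarithmic Factors Are Necessary

**Theorem 5.1.** *Let $a\le a'$, $\beta\in(0,1/2)$ and $2\le V\le D$. For each statement below, there are data distributions and ladders such that, with probability tending to one, (S) holds, $A\le0$, and the statement is true.*

1. *For a prescribed $\varepsilon>0$, every post-processing $f$ of $q$ has $R_f-\hat R_q\ge(1-\varepsilon)\,\mathcal C\log(V/\mathcal C)$.*
2. *Every post-processing $f$ of the ladder has $R_f-\hat R_q\ge\kappa(\log D/D)^\beta$, where $\kappa=\kappa(a,\beta)>0$.*

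The proof is in Appendix A.5. Uniform smoothing is thus asymptotically optimal among post-processings of one model. Access to the checkpoints improves the worst-case gap by a factor of order exactly $(\log D)^{1-\beta}$.

### 5.2 The Dependence on the Curve Is Necessary

The next result is not restricted to power laws.

**Theorem 5.2.** *Fix $V,J\ge2$ and $0<\epsilon<p\le1/4$, and put $\Lambda_*=\log\frac{p(1-\epsilon)(V-1)}{(1-p)\epsilon}$. Fix positive numbers $\bar c_j,g_j$ for $2\le j\le J$ with $\sum_jg_j\le\epsilon p\Lambda_*$. There are data distributions and ladders with $L_1=0$ and $L_j-L_{j-1}=\bar c_jD$ for which the following holds with probability tending to one as $D\to\infty$. We have $\hat R_{q_{j-1}}-\hat R_{q_j}\le g_j$ for $j\ge2$, and every post-processing $f$ of the ladder satisfies*
$$R_f-\hat R_q\ge\sum_{j=2}^J\frac{g_jx_j}{1+x_j}-o(1),\qquad x_j=\min\bigg\{1,\sqrt{\frac{2\bar c_j\Lambda_*}{(1+6p)g_j}}\bigg\}.$$

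The proof is in Appendix A.5. To compare with Theorem 3.4, let $g_j/\bar c_j$ be strictly decreasing and take $g_1=\log V$. The profile is then convex for large $D$. The first rung contributes $o(1)$, because $c_1\to0$.

*The order is sharp.* Suppose that $\sum_{j\ge2}g_j\le\frac1{32}\log V$, and let
$$S=\sum_{j\ge2}\min\big\{g_j,\sqrt{\bar c_jg_j\log V}\big\}.$$
Taking $p=1/4$ and $\epsilon=1/8$ gives $\Lambda_*\ge\log V$ and a lower bound of $0.4S-o(1)$. Taking $\alpha=1/V$ gives $\Lambda\le8\log V$, so (6) gives an upper bound of $12S+2/V+o(1)$. In particular, a fixed drop in loss obtained in one step forces a gap of order $\sqrt{\mathcal C}$, whatever smoothing is used.

*The constant $\sqrt2$ is sharp.* Fix $g_j$, $p$, $\epsilon$ and the products $\bar c_j\log^2V$, and let $V\to\infty$ after $D$. With $\alpha=1/\log V$ and $i=J$, the gap in (5) is asymptotic to $\sqrt{2\log V}\sum_{j\ge2}\sqrt{\bar c_jg_j}$. The lower bound is asymptotic to $(1+6p)^{-1/2}$ times this quantity, and $p$ can be arbitrarily small.

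## 6 Additional Related Work

**Generalization Bounds.** Lotfi et al. (2024a,b) introduced prediction smoothing and tokenwise compression bounds for language models. Qiu et al. (2026) shorten the code that enters (1), and their code can be used in our bounds as well. Yang et al. (2026) relate prequential regret to generalization for nearly interpolating classifiers.

Our basic exponential inequality is the one used by Finzi et al., and it has close relatives in Fan et al. (2015) and Howard et al. (2021). Mhammedi et al. (2019) reduce an empirical variance by subtracting the loss of a reference predictor, and Wu et al. (2024) apply such comparisons recursively.

**Chaining.** Charging coarse approximations less than fine ones is the idea of chaining (Dudley, 1967). PAC-Bayesian and information-theoretic versions are due to Audibert and Bousquet (2007), Asadi et al. (2018) and Liu (2025). The expression $\sum_j\sqrt{2c_jg_j}$ has the form of the ground state energy of the generalized random energy model (Derrida, 1985). Theorem 3.1 obtains this form for martingales with empirical distances, and Theorem 3.4 eliminates the distances in favor of training losses.

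**Fast Rates and Aggregation.** Fast rates for the log loss relative to the true distribution, or under a central condition, are well established (Barron and Cover, 1991; Grünwald and Mehta, 2020). The version of Corollary 4.1 that assumes a bound on $A$ belongs to this tradition. Such hypotheses involve the unknown distribution, whereas (4) and (5) are observable. In Theorem 3.4, the gain from mixing cancels a variance term. We take this idea from work on aggregation (Audibert, 2007; Liang et al., 2015).

## 7 Discussion

The curve of training loss against description length certifies much more than its endpoint does. Under the scaling considered by Finzi et al., it yields a tokenwise gap with the same exponent as the loss, and our lower bounds determine the remaining logarithmic factors.

Several limitations remain. We have not evaluated the bounds on trained networks. The gain is largest for small $\mathcal C$, and we do not claim that $\Xi$ beats $\Sigma\sqrt{\mathcal C}$ at the value $\mathcal C\approx1/9$ typical of fixed-bitrate quantization. The rates assume (S), which we do not explain. The lower bounds use arbitrary coded models, so an analysis specific to transformers could do better. Finally, like (1), our results concern resampled tokens in the training contexts, and they do not bound the loss on fresh documents.

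## A Proofs

### A.1 The Multiscale Inequality

Two lemmas prepare the proof. The first is a form of Lemma A.3 of Finzi et al. (2025).

**Lemma A.1.** *For a fixed score $u>-1$ and $C>0$, with probability at least $1-e^{-DC}$,*
$$-\operatorname{gap}(u)\le C+\hat{\mathbb E}\,v(u).$$

*Proof.* Let $\bar u_k$ be the conditional mean of $u(X_k\mid X_{<k})$ given $X_{<k}$. The positive variable $(1+u(X_k\mid X_{<k}))e^{-\bar u_k}$ has conditional mean $(1+\bar u_k)e^{-\bar u_k}\le1$. The product over $k$ therefore has mean at most one. By Markov's inequality, $\hat{\mathbb E}\log(1+u)-\bar{\mathbb E}u\le C$ with the stated probability. Substitute $\log(1+u)=u-v(u)$. ∎

**Lemma A.2.** *$\operatorname{Len}_i$ is nondecreasing in each drop, is subadditive, and satisfies $\operatorname{Len}_i(tr)=\sqrt t\operatorname{Len}_i(r)$ for $t>0$. Moreover, (3) holds.*

*Proof.* Monotonicity is immediate, and the scaling follows by replacing $\theta$ with $\sqrt t\,\theta$. For subadditivity, add the two sequences $\theta,\theta'$ and use
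$$\frac{g+g'}{\theta+\theta'}\le \frac g\theta+\frac{g'}{\theta'}.$$
Each term $\frac12(c_j\theta_j+g_j/\theta_j)$ is at least $\sqrt{c_jg_j}$, with equality at $\theta_j=\sqrt{g_j/c_j}$. For a convex profile this choice is nonincreasing, and zero values are reached as limits. This proves the equality in (3).

If $g_j$ is the only nonzero drop, take $\theta_1=\dots=\theta_j=\sqrt{g_j/\mathcal C_j}$ and let the remaining $\theta$'s tend to zero. The length is then at most $\sqrt{\mathcal C_jg_j}$. Subadditivity gives the inequality in (3). ∎

**Proof of Theorem 3.1.**

*Step 1: one score for each level.* Let $\Theta=\{\Delta n/D:n=1,\dots,D^2\}$. For $\theta_1\ge\dots\ge\theta_J$ in $\Theta$, put $\lambda_0=0$ and $\lambda_j=1/(\Delta+\theta_j)$. These numbers are nondecreasing and smaller than $1/\Delta$. Define $u_0=0$ and
$$u_j=\sum_{i=1}^j\lambda_i(\ell_{i-1}-\ell_i)=\sum_{i=0}^{j-1}(\lambda_{i+1}-\lambda_i)(\ell_i-\ell_j).$$
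The second form shows that $u_j\ge-\lambda_j\Delta>-1$. The score $u_j$ depends only on $\ell_0,\dots,\ell_j$ and $\theta_1,\dots,\theta_j$, so it takes at most $M_jD^{2j}$ values. By Lemma A.1 and a union bound, outside an event of the stated probability,
$$-\operatorname{gap}(u_j)\le\mathcal C_j+\hat{\mathbb E}\,v(u_j)\tag{7}$$
for all $j\ge1$ and all these choices.

*Step 2: combining the levels.* Put $\mu_j=1/\lambda_j-1/\lambda_{j+1}\ge0$ for $1\le j<J$, and $\mu_J=1/\lambda_J$. Since $\sum_{j\ge i}\mu_j=1/\lambda_i$, we have
$$\sum_j\mu_ju_j=\ell_0-\ell_J,\qquad \sum_j\mu_j\mathcal C_j=\sum_j\frac{c_j}{\lambda_j}.$$
Summing (7) with weights $\mu_j$ gives
$$\operatorname{gap}(\ell_J)-\operatorname{gap}(\ell_0)\le\Delta\mathcal C_J+\sum_jc_j\theta_j+\hat{\mathbb E}\sum_j\mu_jv(u_j).\tag{8}$$

*Step 3: a pointwise bound.* Fix a token and a context, and write $y_j=\ell_j-\ell_J\ge-\Delta$. Let $U$ be the continuous function on $[0,\lambda_J]$ with $U(0)=0$ and slope $y_j$ on $(\lambda_j,\lambda_{j+1})$. Then $U(\lambda_J)=u_J$. For $t\in(\lambda_j,\lambda_{j+1})$ we have $U(t)=u_j+ty_j$, and both $U(t)$ and $u_j$ are at least $-t\Delta$. Since $v''(u)=(1+u)^{-2}$, Taylor's theorem gives
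$$\frac{d}{dt}\frac{v(U)}{t}+\frac{v(u_j)}{t^2}=\frac{v(u_j)-v(U)-v'(U)(u_j-U)}{t^2}\le\frac{y_j^2}{2(1-t\Delta)^2}.$$

Integrate over $(0,\lambda_J)$. As $v(U(t))/t\to0$ at $t=0$ and $v(u_0)=0$, the left side integrates to $\sum_{j=1}^J\mu_jv(u_j)$. On the right, $(1-t\Delta)^{-2}$ has antiderivative $t/(1-t\Delta)$, which equals $1/\theta_j$ at $t=\lambda_j$. With the convention $1/\theta_0=0$,
$$\sum_{j=1}^J\mu_jv(u_j)\le\frac12\sum_{j=0}^{J-1}y_j^2\Big(\frac1{\theta_{j+1}}-\frac1{\theta_j}\Big).$$
Apply $\hat{\mathbb E}$, use $\hat{\mathbb E}y_j^2\le r_j$, and sum by parts. Then (8) becomes
$$\operatorname{gap}(\ell_J)-\operatorname{gap}(\ell_0)\le\Delta\mathcal C_J+\sum_{j=1}^J\Big(c_j\theta_j+\frac{g_j}{2\theta_j}\Big).\tag{9}$$

*Step 4: removing the grid.* Replacing $r_j$ by $\min\{r_j,\sigma^2\}$ preserves the hypothesis and increases no drop, so we may assume $r_0\le\sigma^2$. Given any positive nonincreasing $\theta$, round each entry up to a multiple of $\Delta/D$ and cap it at $\Delta D$. The result $\theta'$ is a nonincreasing sequence in $\Theta$ with
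$$\theta_j'\le\theta_j+\frac\Delta D,\qquad \frac1{\theta_j'}\le\frac1{\theta_j}+\frac1{\Delta D}.$$
Hence (9) holds for $\theta$ with the additional term $\Delta\mathcal C_J/D+\sigma^2/(2\Delta D)$. The infimum over $\theta$ of the sum in (9) is $2\operatorname{Len}(r/2)=\sqrt2\operatorname{Len}(r)$. ∎

### A.2 The Smoothed Model

**Proof of Lemma 3.2.** Let $z=\log(f/f')$, so that $|z|\le\Delta$. Pointwise,
$$-\log f-\log f'+2\log\frac{f+f'}2=2\log\cosh(z/2).$$
It suffices to show that $2\log\cosh(z/2)\ge z^2/(4+|z|)$. Both sides are even and vanish at zero. For $z\ge0$, their derivatives are $1-2/(e^z+1)$ and $1-16/(4+z)^2$. The first is at least the second, because
$$8(e^z+1)\ge16+8z+4z^2\ge(4+z)^2.\qquad∎$$

**Proof of Theorem 3.3.** Put $\ell_j=-\log s_j\in[0,\Delta]$. The score $\ell_0$ is constant, so its gap is zero. Since $s_j\ge q_j/(1+\mathcal C)$,
$$\hat R_{s_j}\le\hat R_q+r_j+\log(1+\mathcal C).\tag{10}$$
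Lemma 3.2 and the definition of $\Gamma$ now give $\hat{\mathbb E}(\ell_j-\ell_J)^2\le r_j'$, where
$$r'_j=\Lambda\big(r_j+2\Gamma\,\mathbf 1\{j<J\}\big).$$
By Lemma A.2, $\operatorname{Len}(r')\le\sqrt\Lambda\,(\operatorname{Len}(r)+\sqrt{2\Gamma\mathcal C})$. Apply Theorem 3.1 with $M_j=e^{L_j}$ and $\sigma^2\le\Delta^2$. Except with probability $\delta\sum_{j\ge1}D^{-6j}$,
$$\operatorname{gap}(\ell_J)\le\Delta\mathcal C+\Xi .$$

For the other branch of the minimum, apply Lemma A.1 to $u=t(Y-\ell_J)/\Delta>-1$ for every $t\in K$ and every possible $q$. The score $Y$ depends only on the context, so its gap is zero. Except with probability $e^{L_J}D^2e^{-D\mathcal C}\le\delta D^{-6}$, we obtain $\operatorname{gap}(\ell_J)\le\Delta\mathcal C+\Sigma\sqrt{\mathcal C}$.

Add (10) with $j=J$ to these two bounds. Since $\Delta\mathcal C+\log(1+\mathcal C)=\mathcal C\log V+\psi(\mathcal C)$, we obtain (4).

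The last claim uses the no-hypercompression inequality (see Grünwald, 2007). For a fixed model $f$, the product $\prod_kf(X_k\mid X_{<k})/P(X_k\mid X_{<k})$ has mean at most one. Thus $\hat R_f\ge\hat R_P-\mathcal C$ except with probability $e^{-D\mathcal C}$. Apply this to every possible $q$ and $(s_j+s_J)/2$. Except with probability $(J+2)\delta D^{-8J}$, we get $A\ge-\mathcal C$ and
$$\Gamma\le A+\mathcal C+\log(1+\mathcal C)\le A+2\mathcal C.$$
The three failure probabilities sum to less than $\delta$. ∎

### A.3 Smoothing with the Ladder

**Proof of Theorem 3.4.** For $i=0$ we have $R_{m_0}=\log V\le\hat R_q+r_0$. Now fix $i\ge1$.

Let $F$ be the smallest training loss of a mixture of $s_0,\dots,s_i$, and let $\eta=(i+1)/D$. Each rounded weight is at least $w_j/(1+\eta)$, so $\hat R_{m_i}\le F+\eta$. There are at most $(D+1)^{i+1}\le D^{4i}$ rounded weight vectors.

Apply Theorem 3.1 with $i$ levels, taking $\ell_j=-\log s_j$ for $j<i$, $\ell_i=-\log m_i$, and $M_j=e^{L_j}D^{4j}$. The failure probability is at most $\delta/(D^2-1)$. Its sum over $i\le J\le D$ is at most $\delta$.

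Since $-\log(1-\alpha)\le2\alpha$, we have $\hat R_{s_j}\le\hat R_q+r_j+2\alpha$. In particular,
$$\gamma:=\hat R_q+r_i+2\alpha+\eta-F\ge0 .$$
The midpoint of $s_j$ and $m_i$ is itself a mixture, so its training loss is at least $F$. For $j<i$, Lemma 3.2 gives
$$\hat{\mathbb E}(\ell_j-\ell_i)^2\le\Lambda(\hat R_{s_j}+\eta-F)\le\Lambda(r_j-r_i+\gamma).$$
Theorem 3.1 and Lemma A.2 therefore yield
$$R_{m_i}\le F+\eta+\Delta\mathcal C_i+\sqrt{2\Lambda}\operatorname{Len}_i(r)+\sqrt{2\Lambda\mathcal C_i\gamma}+\frac{\Delta(\mathcal C_i+1/2)}{D}.$$
Use $\sqrt{2\Lambda\mathcal C_i\gamma}\le\gamma+\Lambda\mathcal C_i/2$, which cancels $F$. The right side is then at most
$$\hat R_q+r_i+2\alpha+\sqrt{2\Lambda}\operatorname{Len}_i(r)+\Big[2\eta+\Delta\mathcal C_i+\frac{\Lambda\mathcal C_i}2+\frac{\Delta(\mathcal C_i+1/2)}D\Big].$$
As $D\ge3$ and $\mathcal C_i\ge8i/D$, the bracket is at most
$$\mathcal C_i\Big(\frac12+\Delta+\frac\Lambda2+\frac\Delta3+\frac\Delta{16}\Big)\le2\Lambda\mathcal C_i.$$
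This proves (5).

For (6), convexity gives $\Lambda c_j\le\sqrt{\Lambda c_jg_j}\le g_j$ for $j\le i$, and $g_j\le\sqrt{\Lambda c_jg_j}$ for $j>i$. Substitute $r_i=\sum_{j>i}g_j$, $\mathcal C_i=\sum_{j\le i}c_j$ and (3) into (5), and use $2+\sqrt2\le4$. ∎

### A.4 Rates

**Proof of Corollary 4.1.** Take $r_0=a'+\log V$, $r_j=a't_j^{-\beta}$ for $1\le j<J$, and $r_J=0$. We have $\mathcal C_j=O((t_j^{1-\beta}+j\log D)/D)$. Since $\beta<1/2$, the inequality in (3) and a geometric sum give
$$\operatorname{Len}_i(r)\le\sum_{j\le i}\sqrt{\mathcal C_jr_{j-1}}=O\bigg(\frac{t_i^{1/2-\beta}+\log^{3/2}D}{\sqrt D}\bigg).\tag{11}$$
In parts 1 and 2, $\Lambda=O(\log D)$.

*Part 1.* Either hypothesis gives $\Gamma=O(D^{-\beta})$, by the last claim of Theorem 3.3. By (11), $\operatorname{Len}(r)=O(D^{-\beta})$, so $\Xi=O(D^{-\beta}\sqrt{\log D})$. The claim follows from (4), because $\psi(\mathcal C)=\mathcal C\log(1/\mathcal C)+O(\mathcal C)$ and $\log(V/\mathcal C)\asymp\log D$.

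When $A\le O(D^{-\beta})$, we can dispense with the checkpoints and use the ladder $(q_0,P,q)$ with $L_1=0$. Since $A\ge-\mathcal C$, the sequence $(\log V+\mathcal C,\mathcal C,0)$ is a loss profile. Its length is at most $\sqrt{\mathcal C_1\log V}+\mathcal C=O(D^{-\beta})$, and the same conclusion follows.

*Part 2.* Here $t_i\asymp D/\log D$. By (11), each of $r_i$, $\sqrt\Lambda\operatorname{Len}_i(r)$, $\Lambda\mathcal C_i$ and $\alpha$ is $O(t_i^{-\beta})$. Apply (5).

*Part 3.* Let $\sigma_j^2=\hat{\mathbb E}\log^2(\bar q_j/\bar q_{j-1})$, and note that $\sigma_1^2\le\log^2V$. Since $\bar q_j\ge\bar q_{j-1}/2$, Theorem 3.1 applies to the pair $(-\log\bar q_{j-1},-\log\bar q_j)$ with one level, $\Delta=\log2$ and complexity $\mathcal C_j$. The failure probabilities sum to at most $\delta\sum_jD^{2-8j}\le\delta$. Adding the resulting bounds and summing as in (11),
$$R_{\bar q_J}-\hat R_{\bar q_J}\le\sum_{j=1}^J\Big(\mathcal C_j+\sqrt{2\mathcal C_j\sigma_j^2}+\frac{\sigma_j^2}D\Big)=O(D^{-\beta}).$$
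Finally, $\bar q_J=q_0/D+\sum_{j\ge1}t_jq_j/(2D)$. Jensen's inequality and (S) give
$$\hat R_{\bar q_J}\le\hat R_q+\frac{\log V}D+\frac{a'}{2D}\sum_jt_j^{1-\beta}=\hat R_q+O(D^{-\beta}).\qquad∎$$

### A.5 Lower Bounds

In all the constructions the tokens are independent and lie in $\{1,2\}$. Write $Z_k=\mathbf 1\{X_k=2\}$. A model can depend on the position $k$, which is determined by the length of the context. We use the following standard result (El Gamal and Kim, 2011, Lemma 3.3), with a realization of the random codebook fixed.

**Lemma A.3 (Covering).** *Let $Q$ be a law on $\{0,1\}^2$ with mutual information $I<\rho$. There are sets $\mathcal B_n\subset\{0,1\}^n$ with $|\mathcal B_n|\le e^{n\rho}$ and numbers $\varepsilon_n\to0$ with the following property. Let $Z_1,\dots,Z_n$ be i.i.d. from the first marginal of $Q$. With probability tending to one, there is $W\in\mathcal B_n$ such that each pair $(z,w)$ occurs among the $(Z_k,W_k)$ with frequency within $\varepsilon_nQ(z,w)$ of $Q(z,w)$.*

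We call the positions with $W_k=1$ *marked*. The estimates below hold with probability tending to one.

**Proof of Theorem 5.1, part 1.** Fix $p\in(0,1/4]$. Let $c=aD^{-\beta}\sim\mathcal C$ and $n=\lfloor cD(1-p)^2/p^2\rfloor$, so that $n\to\infty$ and $n=o(D)$. Let $Z_k$ be Bernoulli$(p)$ for $k\le n$, and let $Z_k=0$ afterwards.

Let $Q$ have Bernoulli$(p)$ marginals and $Q(1,1)=0$. Write $\operatorname{kl}$ for the binary relative entropy. Using $\operatorname{kl}(p'\|p)\le(p'-p)^2/(p(1-p))$,
$$I=p\log\frac1{1-p}+(1-p)\operatorname{kl}\Big(\frac p{1-p}\,\Big\|\,p\Big)<\frac{p^2}{1-p}+\frac{p^3}{(1-p)^2}=\frac{p^2}{(1-p)^2}.$$
By Lemma A.3, a codebook of size at most $e^{cD}=e^{L_J}$ lets us mark $(1+o(1))pn$ of the first $n$ positions, all carrying token 1.

Set $q_j=P$ for $1\le j<J$. Let $q$ predict token 1 with certainty at the marked positions and agree with $P$ elsewhere. Then
$$0\le\hat R_P-\hat R_q=(1+o(1))\frac{pn}D\log\frac1{1-p}\le c$$
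for large $D$. Thus (S) holds and $A\le0$. Also, $\hat R_q\le\hat R_P\le(n/D)\log(1/p)=O(c)$.

The output of $q$ is the same at the marked positions and at all $k>n$. By symmetry, a post-processing $f$ predicts $(1-y,\frac y{V-1},\dots,\frac y{V-1})$ at all of them, for some $y\in[0,1]$. Let $M$ be $p$ times the fraction of all $D$ positions that are marked, so that $M=(1+o(1))(1-p)^2c$. Counting only token 2 at the marked positions and token 1 at $k>n$,
$$R_f\ge M\log\frac{V-1}y+\frac y2\ge M\log\frac{V-1}{2M}=\big((1-p)^2-o(1)\big)\,c\log\frac Vc .$$
The second inequality follows by minimizing over $y>0$. Subtract $\hat R_q=O(c)$ and take $p$ small. ∎

**Proof of Theorem 5.1, part 2.** Let $i$ be the last index with $t_i\le D/\log D$. Put $n=\lfloor at_i^{1-\beta}/3\rfloor$ and $\epsilon=n/D$. Let $Z_k$ be a fair coin for $k\le n$, and let $Z_k=0$ afterwards.

For $1\le j<i$, let $q_j$ always predict $(1-\epsilon,\epsilon,0,\dots,0)$. For large $D$,
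$$\hat R_{q_j}\le\epsilon\log(1/\epsilon)+2\epsilon\le3\epsilon\log D\le at_i^{-\beta}\le a't_j^{-\beta}.$$
For $j\ge i$, let $q_j$ store $X_1,\dots,X_n$ and predict every training token with certainty. There are $2^n\le e^{L_i}$ such models, and $\hat R_q=0$. Thus (S) holds and $A\le0$.

The ladder has the same outputs at all positions where $X_k=1$. These include every $k>n$ and at least $n/3$ of the first $n$ positions. If $f$ gives token 2 probability $y$ there, then
$$R_f\ge\frac\epsilon6\log\frac1y+\frac y2\ge\frac\epsilon6\log\frac3\epsilon\asymp\Big(\frac{\log D}D\Big)^\beta.\qquad∎$$

**Proof of Theorem 5.2.**

*The data.* Put
$$\pi_j=\frac{g_j}{(1+x_j)p^2\Lambda_*},\qquad \pi=\sum_{j\ge2}\pi_j\le\frac\epsilon p<1.$$
Choose disjoint blocks $B_2,\dots,B_J$ of $\lfloor\pi_jD\rfloor$ positions. Let $Z_k$ be Bernoulli$(p)$ in the blocks and Bernoulli$(\epsilon_0)$ elsewhere, where
$$(1-\pi)\epsilon_0+\pi(1-p)p=(1-\pi p)\epsilon.\tag{12}$$
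We have $\epsilon_0\ge0$, because $\pi p(1-p)\le\epsilon(1-p)\le\epsilon(1-\pi p)$. We have $\epsilon_0\le\epsilon$, because (12) expresses $\epsilon$ as a weighted average of $\epsilon_0$ and $p>\epsilon$.

*The code.* In block $B_j$, use the law $Q$ with Bernoulli$(p)$ marginals and $Q(1,1)=p^2(1+x_j)$. It differs from the product law by $x_jp^2$ on the diagonal cells and by $-x_jp^2$ on the other two. The function $(1+t)\log(1+t)-t$ is at most $t^2/2$ for $t\ge0$, and at most $t^2$ for $t\ge-1$. Applying this to the relative deviation in each cell, and using $p\le1/4$,
$$I\le\frac{x_j^2p^2}2\Big(1+\frac{p^2}{(1-p)^2}+\frac{4p}{1-p}\Big)<\frac{x_j^2p^2(1+6p)}2\le\frac{\bar c_j}{\pi_j}.$$
Lemma A.3 therefore provides marks for $B_j$ from a codebook of size at most $e^{\bar c_jD}$.

*The ladder.* Let
$$\nu_0=\Big(1-\epsilon,\frac\epsilon{V-1},\dots,\frac\epsilon{V-1}\Big),\qquad \nu_1=(1-p,p,0,\dots,0).$$
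For $j\ge1$, the model $q_j$ predicts $\nu_1$ at the marked positions of $B_2,\dots,B_j$, and $\nu_0$ elsewhere. This ladder has the required code lengths. Since
$$\log\frac{\nu_1(X_k)}{\nu_0(X_k)}=\log\frac{1-p}{1-\epsilon}+\Lambda_*Z_k,\tag{13}$$
we have, in probability,
$$\hat R_{q_{j-1}}-\hat R_{q_j}\to\pi_j\Big(p\log\frac{1-p}{1-\epsilon}+\Lambda_*p^2(1+x_j)\Big)<g_j .$$

*Its gap.* The model $q_1$ is fixed, so $R_{q_1}-\hat R_{q_1}\to0$ by the law of large numbers. By (13),
$$R_q-\hat R_q=R_{q_1}-\hat R_{q_1}+\frac{\Lambda_*}D\sum_{k\text{ marked}}(Z_k-p)\ \to\ \Lambda_*\sum_j\pi_jp^2x_j=\sum_j\frac{g_jx_j}{1+x_j}.$$

*Post-processing.* At the marked positions $q$ equals $P$, so no prediction has smaller expected loss. At the unmarked positions every rung predicts $\nu_0$, so $f$ predicts a single distribution of the form $(1-y,\frac y{V-1},\dots,\frac y{V-1})$.

Let $\epsilon'$ be the average true probability of token 2 over the unmarked positions. By (12), $\epsilon'\to\epsilon$. The best choice is $y=\epsilon'$, which improves on $\nu_0$ by $\operatorname{kl}(\epsilon'\|\epsilon)\to0$ per position. Hence $R_f\ge R_q-o(1)$ uniformly in $f$, which completes the proof. ∎
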